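# Visual-Feature Range and Velocity Estimation with Order-Optimal Drift under Interval Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Jin and Manchester recovered the position of a feature point, the robot velocity and the accelerometer bias from one bearing and inertial data, for every bounded motion that is exciting on one finite interval. Their theorem concerns exact data. We show that any observer with this convergence property suffers arbitrarily large velocity errors under arbitrarily small accelerometer errors, and that a known upper bound on the range removes the obstruction. Given such a bound and the same excitation condition, we design a finite-dimensional hybrid observer that converges in finite time for exact data. Under persistent sensor errors of unknown, sufficiently small size $\varepsilon$, its errors in bias, gravity, velocity and position after the exciting interval are $O(\varepsilon)$, $O(\varepsilon\tau_\varepsilon)$, $O(\varepsilon\tau_\varepsilon^2)$ and $O(\varepsilon\tau_\varepsilon^3)$. Here $\tau_\varepsilon$ is one plus the time since parallax was last present, capped at order $\varepsilon^{-1/3}$. The velocity error thus stays $O(\varepsilon^{1/3})$ even if excitation never returns. In the worst case over motions, no estimator improves any of the four orders. Under further known bounds and a generic identifiability condition, we extend the error bounds to an unknown gyroscope bias, with $\varepsilon+2^{-N}$ in place of $\varepsilon$, using $O(N^3)$ states and a polynomial minimization.

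**Keywords:** Observer design; Range estimation; Interval excitation; Robustness

## 1 Introduction

A monocular camera gives the direction of a feature point, and its distance has to be inferred from motion. Observers for this task are well developed when the linear velocity is measured [2,3]. With only an inertial measurement unit (IMU), the velocity, the gravity vector and the sensor biases must be estimated too.

For finitely many exact images, Martinelli [4] solved the problem in closed form. In continuous time, Yi, Jin and Manchester [1, Proposition 5] used the parameter estimation-based observer (PEBO) of [5] to obtain global exponential convergence with unknown accelerometer bias and gravity. They need only interval excitation (IE). Later Riccati-based designs [6,7,8] have uniform stability properties, but require persistency of excitation (PE). The design in [8] that estimates both IMU biases is locally stable.

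These results leave open what can be guaranteed when excitation ends and sensor errors continue. The constant parameter of a PEBO then drifts, as noted in [9, Section 5]. Recent robust estimators use independence conditions on the perturbation [10], or PE for input-to-state stability [11]. The sensitivity of visual-inertial navigation to bias drift is studied in [12]. We know of no observer for this problem that is exact under IE and keeps the velocity error small for all time under small persistent errors.

In this paper we construct such an observer and determine the best possible error orders. Our main result, Proposition 4, contains the convergence statement of [1, Proposition 5] as its noise-free case. Given an upper bound on the range and sensor errors of sufficiently small size $\varepsilon$, it yields the following orders after the exciting interval.

| Subsequent motion | Bias | Gravity | Velocity | Position |
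|---|---|---|---|---|
| Persistent parallax | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ |
| No parallax for a time $1\le\tau\le\varepsilon^{-1/3}$ | $\varepsilon$ | $\varepsilon\tau$ | $\varepsilon\tau^2$ | $\varepsilon\tau^3$ |
| Any bounded motion, for all time | $\varepsilon$ | $\varepsilon^{2/3}$ | $\varepsilon^{1/3}$ | $1$ |

The observer knows neither $\varepsilon$ nor the time and strength of the excitation. Proposition 5 gives matching worst-case lower bounds. Proposition 6 shows that the last row is unattainable under the hypotheses of [1] alone.

As an application, we treat an unknown gyroscope bias in a known ball of any radius, still with one feature and one exciting interval. Batch estimation of this bias by minimizing a residual appears in [13]. We obtain a finite-dimensional observer whose error bounds hold for all later times, under a generic identifiability condition and up to a truncation error.

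Several ingredients are borrowed. The regression filter comes from [14,15], and its mixing step from [16]. Retaining the most informative data is familiar in composite adaptation [17]. Small displacement serves as a virtual measurement in marine navigation [18], and our reset uses a classical polynomial least-squares fit [19]. The exponents $1/3$ and $2/3$ are those of the Landau–Kolmogorov inequality and of robust differentiation [20,21]. Those differentiators know the derivative bound but not the noise level, whereas our situation is the reverse. Finally, we merge two estimates in the spirit of Lepski's method [22].

*Notation.* We write $|\cdot|$ for the Euclidean and induced norms, and $a_\times b=a\times b$. For a unit vector $y$, $\Pi_y=I_3-yy^\top$. The map $\mathrm{sat}_r$ is the projection onto the closed ball of radius $r$ about the origin. The letter $K$ denotes absolute constants, while $L$ and $c$ denote positive constants depending on the quantities indicated. All may change from line to line. At a jump, observer variables take their updated values.

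## 2 Model and Problem Formulation

Let $R\in SO(3)$ be the attitude, with $\dot R=R\Omega_\times$. Let $z$, $v$ and $\gamma=R^\top g$ be the feature position, velocity and gravity in the body frame. The model of [1] is
$$
\dot z=-\Omega_\times z-v,\qquad \dot v=-\Omega_\times v+a+b_a+\gamma,\qquad y=z/|z|,
$$
where $b_a$ and $g$ are constant and unknown. As in [6], we treat $\gamma$ as a state. With $x=\mathrm{col}(x_1,x_2,x_3):=\mathrm{col}(z,-v,-\gamma)$,
$$
\dot x=A(\Omega)x+E(a+b_a),\qquad C(y)x=0, \tag{1}
$$
$$
A(\Omega)=\begin{bmatrix}-\Omega_\times&I_3&0\\0&-\Omega_\times&I_3\\0&0&-\Omega_\times\end{bmatrix},\quad
E=\begin{bmatrix}0\\-I_3\\0\end{bmatrix},\quad C(y)=\begin{bmatrix}\Pi_y&0&0\end{bmatrix}.
$$
The extended state $\chi=\mathrm{col}(x,b_a)$ satisfies $\dot\chi=A_e(\Omega)\chi+B_e(a)$ and $C_e(y)\chi=0$, where
$$
A_e=\begin{bmatrix}A&E\\0&0\end{bmatrix},\qquad B_e=\begin{bmatrix}Ea\\0\end{bmatrix},\qquad C_e=\begin{bmatrix}C&0\end{bmatrix}.
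$$
We measure $\Omega_m$, $a_m$ and a unit vector $y_m$ such that
$$
|\Omega_m-\Omega|\le\varepsilon,\qquad |a_m-a|\le\varepsilon,\qquad |y_m-y|\le\varepsilon \tag{2}
$$
at all times, with $\varepsilon\ge0$ unknown. Inputs and measurements are piecewise continuous.

**Assumption 1.** For all $t\ge0$, $0<|z(t)|\le D$ and $|\chi(t)|\le M$. The bound $D\in(0,\infty]$ is known, and $M<\infty$ need not be.

For $D=\infty$, this is the standing assumption of [1].

**Definition 1.** An interval $[s,s+T]$ is *$\delta$-exciting* for a pair $(A_*,C_*)$ if every solution of $\dot q=A_*q$ satisfies $\int_s^{s+T}|C_*q|^2dt\ge\delta|q(s)|^2$.

**Assumption 2.** For some integer $t_\star\ge1$ and some $\delta_\star>0$, the interval $[0,t_\star]$ is $\delta_\star$-exciting for $(A_e(\Omega),C_e(y))$.

**Lemma 1.** Assumption 2 holds if and only if the regressor $\psi$ of [1, Proposition 4] is IE, that is, $\int\psi\psi^\top dt\succ0$ over some finite interval.

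*Proof.* See Appendix A. ∎

To describe the later motion, fix any $T,\delta>0$. A *parallax window* is an interval $[s,s+T]$ that is $\delta$-exciting for the smaller pair $(A(\Omega),C(y))$. In terms of the inertial bearing $u=Ry$, this means
$$
\int_0^T\Big|u(s+\sigma)\times\big(q_0+\sigma q_1+\tfrac{\sigma^2}{2}q_2\big)\Big|^2d\sigma\ge\delta\sum_{i=0}^2|q_i|^2\qquad\forall q_i\in\mathbb R^3 .
$$
Let $t_p(t)$ be the supremum of the right endpoints of the parallax windows contained in $[0,t]$, or zero if there are none. Define
$$
\tau(t):=1+t-t_p(t),\qquad \tau_\varepsilon(t):=\min\{\tau(t),(D/\varepsilon)^{1/3}\}, \tag{3}
$$
with $\tau_\varepsilon=\tau$ if $D=\infty$ or $\varepsilon=0$. The numbers $T$ and $\delta$ enter only the analysis.

**Problem.** Without knowing the size of the sensor errors, design a finite-dimensional observer with error bounds valid on an infinite horizon in the following cases.

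- **P1.** Approximate values of the bias and of the initial state are available.
- **P2.** Only the measurements (2) are available, and Assumption 2 holds.

## 3 Position-Velocity Observer with Calibrated Measurements

We first solve P1, since the solution of P2 is built on it. We are given a starting time $t_0$, a vector $x^0$ and signals $\Omega_c,a_c,y_m$. Call these data *$\eta$-accurate* if $|x^0-x(t_0)|\le\eta$ and, for $t\ge t_0$,
$$
\max\{|\Omega_c-\Omega|,\ |a_c-a-b_a|,\ |y_m-y|\}\le\frac{\eta}{1+M}.
$$
By (1) and Assumption 1, such data satisfy
$$
\dot x=A(\Omega_c)x+Ea_c+w,\qquad |w|\le\eta,\qquad |C(y_m)x|\le\eta. \tag{4}
$$

### 3.1 Generation of Perturbed Regression Models

The next lemma will be used for both $x$ and $\chi$.

**Lemma 2.** Let $(A_*,C_*)$ be $(A,C)$ or $(A_e,C_e)$, evaluated along an angular velocity and a unit vector that are within $\eta$ of $\Omega$ and $y$. Suppose that $\dot q=A_*q+f+w$, with $|w|\le\eta$ and $|C_*q|\le\eta$. Consider
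$$
\begin{aligned}
\dot\Phi&=-\Phi-A_*^\top\Phi-\Phi A_*+C_*^\top C_*, &\Phi(t_0)&=0,\\
\dot Y&=-Y-A_*^\top Y+\Phi f, &Y(t_0)&=0,
\end{aligned}\tag{5}
$$
and set $\Delta=\det\Phi$ and $\mathbb Y=\mathrm{adj}(\Phi)Y$.

1. For $t\ge t_0$, we have $0\le\Delta\le K$, $|\dot\Delta|\le K$ and $|\mathbb Y-\Delta q|\le K\eta$.
2. Suppose $[s,s+T]$, with $s\ge t_0$, is $\delta$-exciting for the same pair evaluated along $(\Omega,y)$. Then $\Delta(s+T)\ge c$ whenever $\eta\le\eta_0$, where $c,\eta_0>0$ depend only on $(T,\delta)$.

*Proof.* The block-diagonal part of $A_*$ is skew-symmetric. The remaining part has norm at most $\sqrt2$, and its variation-of-constants expansion terminates after the second-order term. Hence, for any angular velocity, the transition matrix of $A_*$ satisfies
$$
|\Psi(s,t)|\le(1+|t-s|)^2. \tag{6}
$$
It follows that
$$
\Phi(t)=\int_{t_0}^te^{-(t-s)}\Psi(s,t)^\top C_*^\top(s)C_*(s)\Psi(s,t)\,ds \tag{7}
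$$
obeys $0\preceq\Phi\preceq KI$. Since $\mathrm{tr}A_*=0$, Jacobi's formula gives
$$
\dot\Delta=-(\dim q)\Delta+\mathrm{tr}\big(C_*\mathrm{adj}(\Phi)C_*^\top\big),
$$
which is bounded. The residual $\tilde Y=Y-\Phi q$ starts at zero and satisfies
$$
\dot{\tilde Y}=-\tilde Y-A_*^\top\tilde Y-C_*^\top C_*q-\Phi w .
$$
This system has transition matrix $e^{-(t-s)}\Psi(s,t)^\top$, so $|\tilde Y|\le K\eta$ by (6). Multiplication by $\mathrm{adj}(\Phi)$ completes part 1.

On $[s,s+T]$, the true and measured transition matrices differ by at most $\eta T(1+T)^4$. The output matrices differ by at most $2\eta$. For small $\eta$, the interval is therefore $\delta/4$-exciting for the measured pair. Now (6) and (7) give
$$
\Phi(s+T)\succeq\tfrac{\delta}{4}e^{-T}(1+T)^{-4}I,
$$
which proves part 2. ∎

### 3.2 Position-Velocity Observer Design

Apply (5) with $(A_*,C_*,f)=(A(\Omega_c),C(y_m),Ea_c)$. Our first estimate uses a scalar $m$ that records how much recent information is available.

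**Proposition 1** (*Parallax-based observer*). Under Assumption 1, with $\eta$-accurate data, consider
$$
\begin{aligned}
\dot m&=\Delta^2-m^2, & m(t_0)&=1,\\
\dot\xi&=A(\Omega_c)\xi+Ea_c+\frac{4\Delta}{m}(\mathbb Y-\Delta\xi), & \xi(t_0)&=x^0 .
\end{aligned}\tag{8}
$$
Then $m>0$ and
$$
|\xi_i-x_i|\le K\eta\,m^{i-4},\qquad i=1,2,3. \tag{9}
$$
Moreover, $1/m(t)\le L\tau(t)$ for $\eta\le\eta_0$, where $L$ and $\eta_0>0$ depend only on $(T,\delta)$.

*Proof.* We have $\frac{d}{dt}(1/m)\le1$ and $m\le\max\{1,\sup\Delta\}\le K$. Thus $m$ stays positive and (8) is forward complete.

Put $d=\mathbb Y-\Delta x$, $W_i=m^{4-i}(\xi_i-x_i)$ and $W_4=0$. From (4) and (8),
$$
\dot W_i=-(\Omega_c)_\times W_i-\Big[(4-i)m+\frac{i\Delta^2}{m}\Big]W_i+mW_{i+1}+m^{3-i}(4\Delta d_i-mw_i).
$$
The bracket is at least $\lambda:=m+\Delta^2/m$, and $\lambda\ge\max\{m,2\Delta\}$. Since $|d|\le K\eta$, almost everywhere
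$$
\tfrac{d}{dt}|W_i|\le-\lambda\big(|W_i|-|W_{i+1}|-K\eta\big).
$$
As $|W_i(t_0)|\le\eta$, applying this inequality for $i=3,2,1$ in turn proves (9).

Let $[s,s+T]\subset[0,t]$ be a parallax window with $s\ge t_0$. Lemma 2 gives $\Delta(s+T)\ge c$. Since $\Delta(t_0)=0$ and $|\dot\Delta|\le K$, we have $\Delta\ge c/2$ on an interval of length $c/(2K)$ ending at $s+T$. Comparison in (8) yields $m(s+T)\ge\frac c2\tanh\frac{c^2}{4K}$. Hence
$$
1/m(t)\le L+t-(s+T).
$$
If $s<t_0$, the same inequality follows from $1/m(t)\le1+t-t_0$. If there is no window, then $1/m(t)\le1+t=\tau(t)$. Taking the infimum over windows finishes the proof. ∎

The bounds (9) grow without limit when parallax is absent. Our second estimate uses the range bound instead. If a dead-reckoned position becomes much larger than $D$, it consists mostly of error. A quadratic fit to its history then reveals the errors in velocity and gravity.

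For $D<\infty$, consider the flow
$$
\dot\zeta=A(\Omega_c)\zeta+Ea_c,\qquad \dot h=1,\qquad \dot S_k=-(\Omega_c)_\times S_k+h^k\zeta_1\quad(k=0,1,2), \tag{10}
$$
started from $\zeta=\mathrm{col}(0,x_2^0,x_3^0)$, $h=0$ and $S_k=0$. Whenever $|\zeta_1|$ reaches $60D$, apply the reset
$$
\begin{aligned}
\zeta_2^+&=\zeta_2-\big(24h^{-2}S_0-168h^{-3}S_1+180h^{-4}S_2\big),\\
\zeta_3^+&=\zeta_3-\big(60h^{-3}S_0-360h^{-4}S_1+360h^{-5}S_2\big),\\
\zeta_1^+&=0,\qquad h^+=0,\qquad S_k^+=0 .
\end{aligned}\tag{11}
$$

**Proposition 2** (*Range-bound observer*). Let Assumption 1 hold with $D<\infty$, and let the data be $\eta$-accurate. The times between resets have a positive lower bound. If $\eta\le D/3$, then for all $t\ge t_0$,
$$
|\zeta_{j+1}-x_{j+1}|\le KD(\eta/D)^{j/3},\qquad j=1,2. \tag{12}
$$

*Proof.* Let $\dot Q=Q(\Omega_c)_\times$ with $Q(t_0)=I_3$, and put $e_i=Q(\zeta_i-x_i)$. Between resets,
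$$
\dot e_1=e_2-Qw_1,\qquad \dot e_2=e_3-Qw_2,\qquad \dot e_3=-Qw_3. \tag{13}
$$
If $\eta=0$, then $e_2=e_3=0$ and $|\zeta_1|\le2D$, so no reset occurs. Otherwise, define $H>0$ by $\eta(H+H^2+H^3)=D$.

*Step 1: the quadratic fit.* Set
$$
k_1(\sigma)=24-168\sigma+180\sigma^2,\qquad k_2(\sigma)=60-360\sigma+360\sigma^2,
$$
$$
\mathcal D_j^h[f](t)=h^{-j}\int_0^1k_j(\sigma)f(t-h+h\sigma)\,d\sigma .
$$
The moments of orders $0,1,2$ on $[0,1]$ are $(0,1,2)$ for $k_1$ and $(0,0,2)$ for $k_2$. Thus $\mathcal D_j^h[f]=f^{(j)}$ for every quadratic $f$. Also $\int_0^1k_1^2=192$ and $\int_0^1k_2^2=720$, so $\int_0^1|k_j|\le c_j$ with $c_1=14$ and $c_2=27$. The reset (11) subtracts exactly $\mathcal D_j^h[Q\zeta_1]$ from $e_{j+1}$.

Consider a reset-free interval of length $h\le H$, and let $t'$ be either endpoint. By (13), $e_1(s)$ differs on this interval from
$$
e_1(t')+(s-t')e_2(t')+\tfrac12(s-t')^2e_3(t')
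$$
by at most $\eta(h+h^2/2+h^3/6)\le D$. In addition, $|Q\zeta_1-e_1|=|z|\le D$. At the right endpoint, therefore,
$$
\big|e_{j+1}-\mathcal D_j^h[Q\zeta_1]\big|\le2c_jD/h^j\qquad(h\le H). \tag{14}
$$
On a reset-free interval of any length $h$, the threshold gives
$$
\big|\mathcal D_j^h[Q\zeta_1]\big|\le60c_jD/h^j. \tag{15}
$$
Consequently, whenever the flow has lasted at least $H$,
$$
|e_{j+1}|\le62c_jD/H^j. \tag{16}
$$

*Step 2: an invariant.* Put $h_0=H/61$. We claim that at $t_0$ and just after every reset,
$$
|e_1|\le D,\qquad |e_{j+1}|\le2c_jD/h_0^j\quad(j=1,2). \tag{17}
$$
The first inequality holds because $\zeta_1=0$ at these times. The others hold at $t_0$ because $\eta\le D/H^j$.

Assume (17). During the next $h_0$ time units, the quadratic approximation in Step 1 gives
$$
|\zeta_1|\le D+|e_1|\le D+(D+28D+27D+D)=58D.
$$
The next reset, if any, thus occurs after a time $h>h_0$. If $h\le H$, then (14) restores (17). If $h>H$, then (15) and (16) give
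$$
|e_{j+1}^+|\le122c_jD/H^j\le2c_jD/h_0^j .
$$
This proves the claim, together with the dwell time $h_0$.

*Step 3: all times.* For the first $H$ time units of a flow, integrating (13) from (17) gives $|e_{j+1}|\le KD/H^j$. After that, (16) applies. If $\eta\le D/3$, then $H\ge1$, so $H^3\ge D/(3\eta)$. This proves (12). ∎

Which estimate is better depends on the unknown $\eta$. A saturation makes the choice unnecessary. For $D<\infty$, define
$$
\hat x_1=\mathrm{sat}_D(\xi_1),\qquad \hat x_{j+1}=\zeta_{j+1}+\mathrm{sat}_{m^j}(\xi_{j+1}-\zeta_{j+1})\quad(j=1,2). \tag{18}
$$
For $D=\infty$, omit (10)–(11) and set $\hat x=\xi$.

**Proposition 3** (*Combined observer*). Under Assumption 1, there are $L,\eta_0>0$, depending only on $(D,T,\delta)$, such that $\eta$-accurate data with $\eta\le\eta_0$ give
$$
|\hat x_i(t)-x_i(t)|\le L\eta\,\tau_\eta(t)^{4-i},\qquad t\ge t_0,\quad i=1,2,3.
$$

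*Proof.* For $D=\infty$, this is Proposition 1. Otherwise, write (12) as $|\zeta_{j+1}-x_{j+1}|\le(L_1\eta^{1/3})^j$, with $L_1$ depending only on $D$.

Suppose first that $m\ge L_1\eta^{1/3}$. Each $\hat x_i$ is then the projection of $\xi_i$ onto a ball containing $x_i$, so it inherits (9). Since $1/m\le\min\{L\tau,\eta^{-1/3}/L_1\}$, the claim follows.

Suppose next that $m<L_1\eta^{1/3}$. Then (18) gives $|\hat x_1-x_1|\le2D$ and $|\hat x_{j+1}-x_{j+1}|\le2(L_1\eta^{1/3})^j$. Hence
$$
|\hat x_i-x_i|\le L\eta\,(\eta^{-1/3})^{4-i}.
$$
In this case $\eta^{-1/3}<L_1/m\le L\tau$, so $\eta^{-1/3}\le L\tau_\eta$. ∎

## 4 Position-Velocity Observer with Biased and Perturbed Measurements

### 4.1 Observer Design

We now solve P2. Run a second copy of (5) from time zero with
$$
(A_*,C_*,f)=(A_e(\Omega_m),C_e(y_m),B_e(a_m)),
$$
and denote its outputs by $\Delta_e$ and $\mathbb Y_e$. This filter is never restarted. Keep a number $\ell$, initially zero. At each integer time $k\ge1$ with $\Delta_e(k)>2\ell$, set
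$$
\ell^+=\Delta_e(k),\qquad \mathrm{col}(x^0,\hat b_a)=\mathbb Y_e(k)/\Delta_e(k), \tag{19}
$$
and restart the observer of Section 3 with $t_0=k$, $\Omega_c=\Omega_m$ and $a_c=a_m+\hat b_a$. The outputs are $\hat b_a$ and $(\hat z,\hat v,\hat\gamma)=(\hat x_1,-\hat x_2,-\hat x_3)$. Before the first restart, they equal an arbitrary initial guess.

**Proposition 4** (*Main result*). Let Assumptions 1 and 2 hold, and let the measurements satisfy (2). The observer is defined for all $t\ge0$, with finitely many jumps on each bounded interval. For every $T,\delta>0$, there are $L,\varepsilon_0>0$, depending only on $(M,D,t_\star,\delta_\star,T,\delta)$, such that for $\varepsilon\le\varepsilon_0$ and all $t\ge t_\star$,
$$
\begin{aligned}
|\hat b_a-b_a|&\le L\varepsilon, & |\hat\gamma-\gamma|&\le L\varepsilon\,\tau_\varepsilon(t),\\
|\hat v-v|&\le L\varepsilon\,\tau_\varepsilon(t)^2, & |\hat z-z|&\le L\varepsilon\,\tau_\varepsilon(t)^3 .
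\end{aligned}\tag{20}
$$
In particular, all estimates are exact for $t\ge t_\star$ if $\varepsilon=0$. If $D<\infty$, then with no excitation required after $t_\star$,
$$
\sup_{t\ge t_\star}|\hat v-v|\le L\varepsilon^{1/3},\qquad \sup_{t\ge t_\star}|\hat\gamma-\gamma|\le L\varepsilon^{2/3}. \tag{21}
$$

*Proof.* Lemma 2 applies to $q=\chi$ with $\eta=(1+M)\varepsilon$. Every restart therefore satisfies
$$
|\mathrm{col}(x^0,\hat b_a)-\chi(k)|\le K(1+M)\varepsilon/\ell^+ . \tag{22}
$$
The restarted observer thus has $\eta$-accurate data for some finite $\eta$. Propositions 1 and 2 give existence and exclude accumulation of jumps.

For small $\varepsilon$, Assumption 2 and Lemma 2 give $\Delta_e(t_\star)\ge c$. Whether or not a restart occurs at $t_\star$, we have $\ell\ge c/2$ from then on.

Fix $t\ge t_\star$ and consider the last restart at or before $t$. Its value $\ell^+$ is the current value of $\ell$, so the right-hand side of (22) is at most $L\varepsilon$. This bounds the bias error. It also shows that the data of this restart are $L_2\varepsilon$-accurate, with $L_2\ge1$ independent of $t$. Proposition 3 and the inequality $\tau_{L_2\varepsilon}\le\tau_\varepsilon$ yield (20). Finally, (21) follows from (3). ∎

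**Remark 1.** By Lemma 1, the case $D=\infty$, $\varepsilon=0$ has the hypotheses of [1, Proposition 5] and gives convergence in finite time. Exact reconstruction from exact data is to be expected in view of [4]. The new content is (20)–(21) and their optimality.

**Remark 2.** Suppose that $\int_t^{t+T_0}\Pi_{u(s)}ds\succeq\delta_0I_3$ for all $t$, with $\delta_0>0$. Then every interval of a suitable length $T$ is a parallax window for a suitable $\delta$. This is [6, Lemma 1], which may be applied with zero angular velocity because only $u$ matters. Thus $\tau$ is bounded and all errors are $O(\varepsilon)$. This holds even if the robot eventually stops rotating, in which case $(A_e,C_e)$ is not uniformly observable.

### 4.2 Optimality of the Design

Let $\Sigma_0$ be a motion satisfying Assumptions 1 and 2, with $g\neq0$. Suppose that it is at rest from some time $t_1\ge t_\star$, at a range $r_0<D$ and with a horizontal line of sight.

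Such motions exist. Before stopping, let the robot traverse three arcs on which $u=(\cos t,\sin t,0)$ and the attitude has constant values $R_1,R_2,R_3$. Choose $R_1^\top R_2$ and $R_1^\top R_3$ to be nontrivial rotations about different axes. Suppose $\dot q=A_eq$ and $C_eq\equiv0$. On each arc, $Rq_1$ is a quadratic polynomial parallel to $u$, so it vanishes. Its second derivative then shows that $R_iq_4$ equals the constant vector $Rq_3$ for $i=1,2,3$. Hence $q_4=0$, and then $q=0$. This verifies Assumption 2.

Below, an *estimator* is any map from measurement signals to estimates. It may be noncausal and have unlimited memory.

**Proposition 5** (*Lower bounds*). Let $D<\infty$. There is $c>0$ such that, for every $0<\varepsilon\le1$ and $t\ge t_1+1$, some motion $\Sigma_1$ has the following properties.

1. It coincides with $\Sigma_0$ on $[0,t_1]$ and satisfies Assumption 1 with bounds $D$ and $M+1$.
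2. The exact measurements of $\Sigma_0$ satisfy (2) for $\Sigma_1$.
3. At time $t$, the values of $x_i$ on the two motions differ by at least $c\,\varepsilon\min\{1+t,\varepsilon^{-1/3}\}^{4-i}$, for $i=1,2,3$.

Consequently, no estimator improves the order of any state bound in (20) uniformly over admissible motions and errors. The order of the bias bound is also optimal.

*Proof.* Choose inertial axes $\mathsf e_1,\mathsf e_2,\mathsf e_3$ such that $g=|g|\mathsf e_3$ and, at rest, $R=R_0$ and $Rz=r_0\mathsf e_1$. Let $\varphi$ be smooth and supported in $[-1,1]$, with $\varphi(0)=\varphi'(0)=\varphi''(0)=1$. For a small constant $\kappa>0$, put
$$
h=\min\{t-t_1,\varepsilon^{-1/3}\},\qquad r(s)=r_0+\kappa\varepsilon h^3\varphi\Big(\frac{s-t}{h}\Big),\qquad \vartheta=-\frac{\ddot r}{|g|} .
$$
Let $P_\vartheta$ be the rotation about the $\mathsf e_2$-axis that takes $\mathsf e_1$ to $\cos\vartheta\,\mathsf e_1+\sin\vartheta\,\mathsf e_3$. Define $\Sigma_1$ for $s\ge t_1$ by
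$$
R=P_\vartheta R_0,\qquad Rz=rP_\vartheta\mathsf e_1,
$$
with the same bias. The body-frame bearing is unchanged, and $|\Omega|=|\dot\vartheta|$. From $\frac{d^2}{ds^2}(Rz)=-R(a+b_a)-g$, we obtain
$$
R_0(a+b_a)+g=-\big(\ddot r+|g|\sin\vartheta-r\dot\vartheta^2\big)\mathsf e_1-\big(r\ddot\vartheta+2\dot r\dot\vartheta+|g|(\cos\vartheta-1)\big)\mathsf e_3. \tag{23}
$$
The left-hand side is zero on $\Sigma_0$.

Since $h\ge1$ and $\varepsilon h^3\le1$, we have, uniformly in $\varepsilon$ and $t$,
$$
r-r_0,\ \dot r,\ \vartheta=O(\kappa),\qquad \dot\vartheta,\ \ddot\vartheta,\ \vartheta^2=O(\kappa\varepsilon).
$$
Also $\ddot r+|g|\sin\vartheta=|g|(\sin\vartheta-\vartheta)$. Thus both $\Omega$ and (23) are $O(\kappa\varepsilon)$, and properties 1 and 2 hold for small $\kappa$.

At $s=t$, the positions differ by $\kappa\varepsilon h^3$, and the velocities by at least $|\dot r|=\kappa\varepsilon h^2$. The gravity vectors differ by $2|g||\sin(\vartheta/2)|\ge\kappa\varepsilon h/2$. Since $t-t_1\ge(1+t)/(2+t_1)$, property 3 follows.

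An estimator receiving the common data errs by at least half of each difference on one of the two motions. Both motions have the same $(t_\star,\delta_\star)$ and satisfy $\tau(t)\le1+t$. This proves optimality for $z$, $v$ and $\gamma$.

Finally, replacing $(a,b_a)$ by $(a-\varepsilon\mathsf e_1,b_a+\varepsilon\mathsf e_1)$ leaves the motion unchanged and admits the same measurements. A bias error of $\varepsilon/2$ is therefore unavoidable. ∎

**Proposition 6** (*Need for prior information*). Suppose that an estimator achieves $\hat v-v\to0$ from exact data for every motion satisfying Assumptions 1 and 2 with $D=\infty$. For any $\varepsilon>0$ and $V>0$, there is an accelerometer error bounded by $\varepsilon$ under which, on $\Sigma_0$,
$$
\limsup_{t\to\infty}|\hat v(t)-v(t)|\ge V .
$$

*Proof.* Let a second motion follow $\Sigma_0$ until $t_1$. Afterwards, keep its attitude fixed and move it along the line of sight with range
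$$
r(t)=r_0+\varepsilon\nu^{-2}\big(1-\cos\nu(t-t_1)\big),\qquad \nu=\varepsilon/V .
$$
This motion is bounded and satisfies Assumption 2. Its speed repeatedly equals $V$, so its exact data produce $\limsup|\hat v|=V$. Since $|\ddot r|\le\varepsilon$, these are also the data of $\Sigma_0$ with an accelerometer error bounded by $\varepsilon$. On $\Sigma_0$, the velocity is zero after $t_1$. ∎

**Remark 3.** Proposition 6 applies to the observer of [1] for every tuning, and to ours when $D=\infty$. Any valid finite $D$, however conservative, yields (21).

## 5 Application to Biased Gyroscope Measurements

The observer of Section 3 needs only one accurate restart. We use this to accommodate an unknown constant gyroscope bias $b_g$. Replace the first inequality in (2) by $|\Omega_m-\Omega-b_g|\le\varepsilon$.

**Assumption 3.** Assumption 1 holds, $|a|\le M$ and $|b_g|\le\bar b$. The constants $M$ and $\bar b>0$ are known.

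The unknown $\theta(t)=(\chi(t),b_g)$ lies in
$$
\mathcal K=\{(q,\beta):|q|\le M,\ |\beta|\le\bar b\}.
$$
For a candidate $(q,\beta)$, let $X(s)$ solve $\dot X=A_e(\Omega_m-\beta)X+B_e(a_m)$ with $X(t)=q$. Define
$$
J_t(q,\beta)=\int_0^te^{-\rho(t-s)}|C_e(y_m(s))X(s)|^2ds,\qquad \rho=8\bar b+1 .
$$
Write $J_t^\circ$ for this cost when $\varepsilon=0$. The following condition replaces Assumption 2.

**Assumption 4.** For some integer $t_\star\ge1$, the only zero of $J_{t_\star}^\circ$ in $\mathcal K$ is $\theta(t_\star)$, and the Hessian there is positive definite.

**Lemma 3.** Let Assumptions 2 and 3 hold. Suppose that $(\Omega,a)$ has jumps $([\Omega],[a])$ at three instants in $(0,t_\star)$, and that the three vectors $(\Pi_y[a])\times[\Omega]$ are linearly independent. Then Assumption 4 holds.

Moreover, fix the initial state and consider the inputs on $[0,t_\star]$ for which $z\ne0$, $|\chi|<M$ and Assumption 2 holds. Assumption 4 holds on an $L^1$-open and dense subset of these inputs, and hence also for a dense set of smooth ones.

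*Proof.* See Appendix B. ∎

The cost has a finite-dimensional approximation. Write
$$
\mathcal A=\begin{bmatrix}A_e(\Omega_m-\beta)&B_e(a_m)\\0&0\end{bmatrix}=\mathcal A_0+\sum_{i=1}^3\beta_i\mathcal A_i,\qquad \mathcal C=\begin{bmatrix}C_e(y_m)&0\end{bmatrix}.
$$
Then $J_t=\mathrm{col}(q,1)^\top G\,\mathrm{col}(q,1)$, where $G(0)=0$ and $\dot G=-\rho G-\mathcal A^\top G-G\mathcal A+\mathcal C^\top\mathcal C$. The Taylor coefficients of $G$ in $\beta$, indexed by $\alpha\in\mathbb N^3$, start at zero and satisfy
$$
\dot G_\alpha=-\rho G_\alpha-\mathcal A_0^\top G_\alpha-G_\alpha\mathcal A_0-\sum_{i:\alpha_i>0}\big(\mathcal A_i^\top G_{\alpha-\mathsf e_i}+G_{\alpha-\mathsf e_i}\mathcal A_i\big)+\mathbf 1_{\alpha=0}\,\mathcal C^\top\mathcal C . \tag{24}
$$
The equations of total degree at most $N$ form a closed system with $O(N^3)$ states. Let $J_t^N$ be the resulting polynomial cost.

At each integer time $k$, choose a minimizer $\hat\theta_k$ of $J_k^N$ on $\mathcal K$. Let $\mu_k\ge0$ be the largest number such that
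$$
J_k^N(\theta')-J_k^N(\hat\theta_k)\ge\mu_k^2|\theta'-\hat\theta_k|^2\qquad\forall\theta'\in\mathcal K. \tag{25}
$$
Start with $\ell=0$. If $\mu_k>2\ell$, set $\ell^+=\mu_k$ and $(x^0,\hat b_a,\hat b_g)=\hat\theta_k$. Then restart the observer of Section 3 with $\Omega_c=\Omega_m-\hat b_g$ and $a_c=a_m+\hat b_a$.

**Proposition 7.** Let Assumptions 3 and 4 hold, fix $T,\delta>0$, and put $\varepsilon_N=\varepsilon+2^{-N}$. There are $L,\varepsilon_0>0$, independent of $\varepsilon$, $N$ and $t$, with the following property. If $\varepsilon_N\le\varepsilon_0$, then for all $t\ge t_\star$ the bounds (20) hold with $\varepsilon_N$ in place of $\varepsilon$, and $|\hat b_g-b_g|\le L\varepsilon_N$.

*Proof.* See Appendix C. ∎

**Remark 4.** At a noise level $\varepsilon>0$, choosing $N=\lceil\log_2(1/\varepsilon)\rceil$ recovers the orders in (20). For fixed $N$, we do not obtain exact convergence at $\varepsilon=0$. This extension also needs global optimization over $\mathcal K$, whereas the observer of Proposition 4 is explicit.

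## 6 Concluding Remarks

For bounded motions with a known range bound, one exciting interval suffices to keep the velocity, gravity and accelerometer-bias errors small for all later times under small persistent sensor errors. Without parallax, the range error can grow cubically until it reaches order one, and no estimator prevents this. Our optimality statements concern orders in the worst case over motions, so particular motions may allow smaller errors. We have not optimized the constants, which are large, or evaluated the design numerically.

## Appendix

### A Proof of Lemma 1

In [1, Proposition 4], a parameter vector $\theta\in\mathbb R^{10}$ corresponds bijectively to a solution of
$$
\dot\lambda=-y^\top\tilde v,\qquad \dot{\tilde v}=-\Omega_\times\tilde v+\tilde b+\tilde\gamma,\qquad \dot{\tilde\gamma}=-\Omega_\times\tilde\gamma,\qquad \dot{\tilde b}=0 .
$$
With $p=d/dt$ and a filter gain $\alpha>0$, the regressor is defined by
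$$
\psi^\top\theta=\lambda\phi+\frac1{p+\alpha}\big[(\phi y^\top+\alpha\Pi_y)\tilde v\big],\qquad (p+\alpha)\phi=\alpha(\dot y+\Omega_\times y),
$$
where both filters start from zero. Set $\tilde z=\lambda y$. Differentiation gives
$$
(p+\alpha)[\psi^\top\theta]=\alpha\big[\lambda(\dot y+\Omega_\times y)+\Pi_y\tilde v\big]=\alpha\big(\dot{\tilde z}+\Omega_\times\tilde z+\tilde v\big).
$$
Thus $\psi^\top\theta$ vanishes on $[0,t]$ exactly when $q=\mathrm{col}(\tilde z,-\tilde v,-\tilde\gamma,\tilde b)$ solves $\dot q=A_eq$ there. This $q$ satisfies $C_eq=0$.

Conversely, every solution of $\dot q=A_eq$ with $C_eq\equiv0$ has first block $\lambda y$ with $\dot\lambda=-y^\top\tilde v$, so it arises in this way. The two Gramians on $[0,t]$ therefore have kernels of equal dimension. Positive definiteness is preserved when an interval is enlarged, which proves the lemma. ∎

### B Proof of Lemma 3

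Let $(q,\beta)$ be a zero of $J_{t_\star}^\circ$, and put $d=\beta-b_g$. The associated solution satisfies $X_1=\lambda z$ for a scalar function $\lambda$. The vectors $Z=Rz$ and $\bar Z=RX_1$ are $C^1$, with
$$
\dot Z=Rx_2,\qquad \dot{\bar Z}=R(d\times X_1+X_2).
$$
At a jump of the inputs, their second derivatives jump by
$$
R^\top[\ddot Z]=-[a],\qquad R^\top[\ddot{\bar Z}]=([\Omega]\times d)\times X_1-[a].
$$
Differentiating $Z\times\bar Z=0$ twice and taking jumps gives $Z\times([\ddot{\bar Z}]-\lambda[\ddot Z])=0$. Hence
$$
\lambda\,([\Omega]\times d)\times z=(1-\lambda)\Pi_y[a]. \tag{26}
$$
At the three given instants $\Pi_y[a]\ne0$, so $\lambda\ne0$. Taking the inner product of (26) with $y\times[a]$ yields
$$
d^\top\big((\Pi_y[a])\times[\Omega]\big)=0. \tag{27}
$$
Independence forces $d=0$. Then $X-\chi$ is a homogeneous solution with zero output, and Assumption 2 gives $X=\chi$.

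Now let $(\tilde q,d)$ lie in the kernel of the Hessian at $\theta(t_\star)$. Since the residual vanishes there, the first variation $\tilde X$ satisfies $\Pi_y\tilde X_1\equiv0$. Write $\tilde X_1=\lambda z$. The jump in the second derivative of $R\tilde X_1$ is $R\big(([\Omega]\times d)\times z\big)$. The preceding calculation gives
$$
([\Omega]\times d)\times z=-\lambda\Pi_y[a],
$$
which again implies (27). Thus $d=0$, and $\tilde q=0$ by Assumption 2. The Hessian is positive semidefinite with trivial kernel, so Assumption 4 holds.

For openness, note that $\theta(t_\star)$ and $J_{t_\star}^\circ\in C^2(\mathcal K)$ depend continuously on the inputs in $L^1$. Strong convexity near the zero and positivity away from it therefore persist under small changes. Assumption 2 is open as well.

For density, choose three continuity instants of the inputs. At each one, $(\Pi_y[a])\times[\Omega]$ can be given any prescribed direction by a suitable step in $(\Omega,a)$. Choose three independent directions and scale the steps down. The bearing converges to the original one, so independence and Assumption 2 hold for all sufficiently small nonzero scales. The last assertion follows because smooth inputs are dense in $L^1$. ∎

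### C Proof of Proposition 7

Take $\varepsilon\le1$. Extend $J_t$ holomorphically by replacing the squared norm with the bilinear square. For complex $|q|\le2M$ and $|\beta|\le4\bar b$, the expansion used for (6) gives
$$
|X(s)|\le L(1+t-s)^3e^{4\bar b(t-s)} .
$$
Since $\rho=8\bar b+1$, we have $|J_t|\le L$ on this set, uniformly in $t$. By Cauchy's inequality, the part of $J_t$ of degree $n$ in $\beta$ is at most $L(|\beta|/4\bar b)^n$. Summing the tail gives
$$
|J_t-J_t^N|\le L4^{-N}\ \text{ on }\mathcal K,\qquad |J_t-J_t^N|\le L2^{-N}\ \text{ on }\mathcal K', \tag{28}
$$
where $\mathcal K'$ is the complex set $\{|q|\le2M,\ |\beta|\le2\bar b\}$.

For the true candidate $\theta(t)$, (6) gives $|X(s)-\chi(s)|\le L\varepsilon(1+t-s)^3$. Hence $J_t(\theta(t))\le L\varepsilon^2$. Since $J_k\ge0$ on $\mathcal K$, (25) and (28) imply
$$
\mu_k|\hat\theta_k-\theta(k)|\le L\varepsilon_N\qquad\text{for every }k. \tag{29}
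$$

It remains to bound $\mu_{t_\star}$ from below. Gronwall's inequality on $[0,t_\star]$ and (28) give $|J_{t_\star}^N-J_{t_\star}^\circ|\le L\varepsilon_N$ on $\mathcal K'$. By Cauchy's inequality, the same order holds in $C^2(\mathcal K)$.

Assumption 4 therefore provides a fixed ball $\mathcal B$ about $\theta(t_\star)$ and a constant $c>0$ such that, for small $\varepsilon_N$,
$$
\nabla^2J_{t_\star}^N\succeq2cI\ \text{ on }\mathcal B\cap\mathcal K,\qquad J_{t_\star}^N-\min_{\mathcal K}J_{t_\star}^N\ge c\ \text{ on }\mathcal K\setminus\mathcal B .
$$
In particular, $\hat\theta_{t_\star}\in\mathcal B$. On the convex set $\mathcal B\cap\mathcal K$, first-order optimality gives the inequality in (25) with coefficient $c$. Outside $\mathcal B$, it holds with coefficient $c/(\mathrm{diam}\,\mathcal K)^2$. Thus $\mu_{t_\star}$ has a positive lower bound independent of $\varepsilon$ and $N$.

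For $t\ge t_\star$, we have $\ell\ge\mu_{t_\star}/2$. By (29), the latest restart has state and bias errors at most $L\varepsilon_N$, and so supplies $L\varepsilon_N$-accurate data. Proposition 3 completes the proof. ∎
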